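# A Short Proof of Local Two-Step Superlinear Convergence for Projected Structured Exact Penalty Secant Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the local two-step Q-superlinear convergence theorem of Mahdavi-Amiri and Bidabadi for constrained nonlinear least squares. One inequality, obtained by deleting a row and a column of the error matrix, treats the structured PSB, DFP and BFGS formulas together. It yields both bounded deterioration and the Dennis–Moré condition. The theorem concerns the local phase of the method, with the active set identified, unit steps, and a good starting point and matrix. It assumes independent active constraint gradients, a positive definite projected Hessian, and second derivatives and a null space basis that are Lipschitz at the solution. We also require the thresholds in the update test to be small. This condition is missing from the original statement, and an example shows that it cannot be dropped.

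**Keywords:** Constrained nonlinear least squares; Exact penalty methods; Structured secant updates; Bounded deterioration; Two-step superlinear convergence

## 1. Introduction

We study the least squares problem with constraints,

$$\min\ \phi(x)=\tfrac12F(x)^TF(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\ge0,\ i\in\mathcal I, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^l$ and the $c_i$ are of class $C^2$. Following Coleman and Conn [6], Mahdavi-Amiri and Bartels [12] approach (1) by minimizing, for a fixed $\mu>0$,

$$\psi(x)=\mu\phi(x)+\sum_{i\in\mathcal E}|c_i(x)|-\sum_{i\in\mathcal I}\min(0,c_i(x)). \tag{2}$$

Let $x^*$ be the point sought, and collect in the vector $c(x)$ the constraints that vanish at $x^*$. Near $x^*$, the remaining terms of $\psi$ form the smooth function

$$f(x)=\mu\phi(x)+\sum_{i\in\mathcal E,\ c_i(x^*)\ne0}\operatorname{sgn}(c_i(x^*))\,c_i(x)-\sum_{i\in\mathcal I,\ c_i(x^*)<0}c_i(x). \tag{3}$$

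If $x^*$ is feasible, then $f=\mu\phi$.

Write $G(x)$ and $N(x)$ for the transposed Jacobians of $F$ and $c$. A QR decomposition of $N(x)$ provides an orthogonal matrix $[Y(x)\ Z(x)]$, in which the columns of $Z(x)$ span the null space of $N(x)^T$. A star denotes evaluation at $x^*$. With $\lambda^*$ the multiplier vector at $x^*$, put $L=f-\lambda^{*T}c$, $H^*=\nabla^2L(x^*)$ and

$$B^*=Z^{*T}H^*Z^*,\qquad Q(x)=\mu Z(x)^TG(x)G(x)^TZ(x),\qquad A^*=B^*-Q(x^*). \tag{4}$$

The matrix $Q(x)$ is computable from first derivatives, so only $A^*$ needs a secant approximation $A_k$.

We often omit the subscript $k$ and use a bar for the subscript $k+1$. For a step $d=\bar x-x$, define

$$s=\bar Z^Td,\qquad q=\bar Y^Td,\qquad y=\bar Z^T\big[\nabla f(\bar x)-\nabla f(x)-\mu G(\bar F-F)+N\lambda\big], \tag{5}$$

where $\lambda=(N^TN)^{-1}N^T\nabla f(x)$. Since $\nabla\phi=GF$, this $y$ is the vector in [13, (7)]. The matrix $A_k$ is updated only when the step passes the test of Nocedal and Overton [14],

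$$\|q_k\|<\eta_k\|s_k\|,\qquad \eta_k=\frac{\eta}{(k_0+k+1)^{1+\nu}}. \tag{6}$$

Here $\eta,\nu>0$, the local iterations are numbered from $0$, and $k_0\ge0$ counts the iterations that precede them.

Mahdavi-Amiri and Bidabadi [13] give general conditions on the update for local two-step superlinear convergence, and conclude that the structured PSB, DFP and BFGS formulas all achieve this rate. The BFGS case also appears in [2], and [3] extends the result to the convex Broyden family. The route in [13] passes through eighteen numbered statements. It takes its step estimates from [11] and treats each formula separately. For BFGS it starts from a bound for the unstructured update, as in [7]. For PSB and DFP it uses the least-change projection theory of Dennis and Walker [9], and DFP needs a further comparison of varying weighted norms.

Even without constraints, the usual proofs distinguish between the formulas. Broyden, Dennis and Moré [4] treat PSB and DFP directly and BFGS through the inverse matrix. Jin and Mokhtari [10] carry out separate Frobenius norm calculations for DFP and BFGS. The trace and determinant argument of Byrd and Nocedal [5] is short, and it has counterparts for the convex Broyden class [15] and for square-summable secant errors [1], but these do not cover PSB.

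Our simplification is to avoid expanding any individual formula. In suitable coordinates, the secant equation determines the first row and column of the new matrix, and all three updates change the remaining block only to second order. This gives a single inequality, Lemma 3, whose sum over $k$ supplies everything needed about the matrices. The whole argument uses only Taylor's theorem and elementary linear algebra.

The surrounding ideas are classical, and we prove them in the form needed. The weighted norm, the bounded deterioration induction and the comparison of the scale vector with a fixed linear image of $s$ come from [4]. The telescoping argument comes from Dennis and Moré [8], and the treatment of skipped updates from [14].

We make two hypotheses explicit that [13] does not list. The first is a regular choice of $Z(x)$, which its estimates presuppose. The second is that the thresholds $\eta_k$ are small. This holds for any $k_0$ if $\eta$ is small, and for any $\eta$ if $k_0$ is large. Without a restriction of this kind, Theorem 3 of [13] is false.

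The local iteration is stated in §2 and the update formulas in §3. The proof occupies §4. The example concerning the thresholds is in §5, and §6 contains our conclusions.

## 2. Exact Penalty Algorithm

As in the asymptotic analysis of [13], we consider the phase in which the active and violated constraints have been identified and the unit step is taken. The method then reads as follows.

**Algorithm 1: The Local Phase.**

**Step 0:** Choose $x_0$ and a symmetric $A_0$. Set $B_0=A_0+Q(x_0)$ and $k=0$.

**Step 1:** Solve $B_kw_k=-Z_k^T\nabla f(x_k)$, and form the horizontal step $h_k=Z_kw_k$.

**Step 2:** Form the vertical step $u_k=-N_k(N_k^TN_k)^{-1}c(x_k+h_k)$.

**Step 3:** Set $d_k=h_k+u_k$ and $x_{k+1}=x_k+d_k$. Compute $s_k,q_k,y_k$ from (5).

**Step 4:** If (6) holds, update $A_k$ to $A_{k+1}$ and set $B_{k+1}=A_{k+1}+Q(x_{k+1})$. Otherwise keep $A_{k+1}=A_k$ and $B_{k+1}=B_k$. Increase $k$ by one and return to Step 1.

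We denote by $U$ the set of indices at which (6) holds. The inequality is strict, so $s_k\neq0$ for $k\in U$.

## 3. Structured Secant Update Formulas

The structured updates [7, 13] have the form

$$\bar A=A+\frac{(y-As)v^T+v(y-As)^T}{v^Ts}-\frac{(y-As)^Ts}{(v^Ts)^2}\,vv^T. \tag{7}$$

With $y^s=y+Q(\bar x)s$ and $B^s=A+Q(\bar x)$, the three choices of the scale vector $v$ are

$$\text{(PSB)}\ \ v=s,\qquad\text{(DFP)}\ \ v=y^s,\qquad\text{(BFGS)}\ \ v=y^s+\sqrt{\frac{s^Ty^s}{s^TB^ss}}\;B^ss. \tag{8}$$

**Remark:** The matrix $\bar A$ is symmetric and satisfies $\bar As=y$. It does not change when $v$ is multiplied by a nonzero scalar.

## 4. Local Convergence

**Assumptions:**

**(H1)** $N^*$ has full column rank, and $\nabla f(x^*)=N^*\lambda^*$.

**(H2)** $\nabla^2\phi$, the $\nabla^2c_i$ and $Z$ are Lipschitz at $x^*$. That is, each differs from its value at $x^*$ by $O(\|x-x^*\|)$.

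**(H3)** $B^*$ is positive definite.

Apart from the condition on $Z$, these follow from (A1)–(A7) of [13]. Some regularity of $Z$ is implicit there, because $A_k$ is expressed in the basis $Z_k$ and compared with the fixed matrix $A^*$. A suitable $Z$ always exists: apply Gram–Schmidt to the columns of $[N(x)\ Z^*]$. By (H2), $Q$ is also Lipschitz at $x^*$.

We use the Euclidean norm and its induced matrix norm, together with $\|M\|_W=\|W^{-1/2}MW^{-1/2}\|_F$ for positive definite $W$. Put $e_k=x_k-x^*$, $E_k=A_k-A^*$ and

$$\kappa_k=\|c(x_k)\|+\|e_k\|^2,\qquad\gamma_k=\|e_k\|+\eta_k,\qquad\omega_k=\gamma_k+\|E_k\|+\|B_k-B^*\|. \tag{9}$$

The constants in $O(\cdot)$ do not depend on $k$, on the starting data or on the thresholds. We write $a_k=o(b_k)$ if $\|a_k\|\le t_kb_k$ with $t_k\to0$, which allows for finite termination.

We begin with one iteration. Up to errors of order $\kappa$, it is an unconstrained quasi-Newton step for a quadratic with Hessian $B^*$.

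**Lemma 1.** *Assume (H1)–(H3). If $\omega$ is sufficiently small, then Steps 1–3 are well defined, and*

$$\|d\|+\|\bar e\|=O(\|e\|),\qquad\bar\kappa=O(\|e\|^2), \tag{10}$$

$$q=O(\kappa),\qquad\bar e=O\big(\|(B-B^*)s\|+\kappa\big). \tag{11}$$

*If (6) holds as well, then*

$$y-A^*s=O(\gamma\|s\|). \tag{12}$$

*Proof.* Since $Z^TN=0$ and $\nabla L(x^*)=0$, Taylor's theorem gives

$$c(x)=N^{*T}e+O(\|e\|^2),\qquad Z^T\nabla f(x)=Z^T\nabla L(x)=Z^{*T}H^*e+O(\|e\|^2). \tag{13}$$

For small $\omega$, the matrices $B^{-1}$ and $(N^TN)^{-1}$ exist and are bounded. Hence $w$ and $\kappa$ are $O(\|e\|)$. From $N^Th=0$ we get $c(x+h)=c(x)+O(\|e\|^2)$, so $u=O(\kappa)$. Moreover,

$$c(\bar x)=c(x+h)+N^Tu+O(\|e\|^2)=O(\|e\|^2).$$

This proves (10).

Both $Z$ and $\bar Z$ equal $Z^*+O(\|e\|)$. Thus $d=Zw+u$ differs by $O(\kappa)$ from each of $Z^*w$ and $\bar Zw$. In particular, $q=O(\kappa)$ and $s=w+O(\kappa)$. Put $z=Z^{*T}e$. The first relation in (13) gives $N^{*T}e=O(\kappa)$, so $e=Z^*z+O(\kappa)$. The second then gives $Bw=-B^*z+O(\kappa)$. Therefore

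$$\bar e=Z^*(z+w)+O(\kappa),\qquad B^*(z+w)=(B^*-B)s+O(\kappa),$$

which proves (11).

Finally, $\lambda-\lambda^*=(N^TN)^{-1}N^T\nabla L(x)=O(\|e\|)$ and $\bar Z^T\bar N=0$. Hence $\bar Z^TN\lambda=\bar Z^T(N-\bar N)\lambda^*+O(\|e\|\|d\|)$. The segment from $x$ to $\bar x$ lies within $O(\|e\|)$ of $x^*$, so

$$\begin{aligned}y&=\bar Z^T\big[\nabla L(\bar x)-\nabla L(x)-\mu G(\bar F-F)\big]+O(\|e\|\|d\|)\\&=Z^{*T}(H^*-\mu G^*G^{*T})\,d+O(\|e\|\|d\|).\end{aligned}$$

Under (6), we have $d=\bar Zs+\bar Yq=Z^*s+O(\gamma\|s\|)$. Substitution gives (12). ∎

Next come the general conditions on the update.

**Theorem 2.** *Assume (H1)–(H3). Fix a positive definite $W$, an exponent $p\in\{1,2\}$ and constants $\beta,\rho_0>0$. Suppose that, whenever $k\in U$ and $\omega_k\le\rho_0$, the update is defined and*

$$\|E_{k+1}\|_W^2\le\|E_k\|_W^2+\beta\gamma_k^p. \tag{14}$$

*Then each $r\in(0,1)$ admits an $\varepsilon>0$ with the following property. If*

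$$\|e_0\|\le\varepsilon,\qquad\|E_0\|\le\varepsilon,\qquad\sum_{k\ge0}\eta_k^p\le\varepsilon, \tag{15}$$

*then Algorithm 1 is well defined, $\omega_k\le\rho_0$ for all $k$, $\sum_k\gamma_k^p<\infty$, and*

$$\|e_{k+1}\|\le r\|e_{k-1}\|,\qquad k\ge1. \tag{16}$$

*If in addition $U$ is finite, or*

$$E_ks_k=o(\|d_k\|)\quad\text{as }k\to\infty\text{ in }U, \tag{17}$$

*then $e_{k+1}=o(\|e_{k-1}\|)$, so the convergence is two-step Q-superlinear.*

*Proof.* Take $\rho\le\rho_0$ small enough for Lemma 1, and suppose that $\omega_{k-1},\omega_k\le\rho$. By (10), we have $\|s_k\|\le\|d_k\|=O(\|e_{k-1}\|)$ and $\kappa_k=O(\|e_{k-1}\|^2)$. Thus (11) becomes

$$q_k=O(\|e_{k-1}\|^2),\qquad e_{k+1}=O\big(\|(B_k-B^*)s_k\|+\|e_{k-1}\|^2\big). \tag{18}$$

In particular, $e_{k+1}=O(\rho\|e_{k-1}\|)$. Fix $\rho$ so small that this implies (16). Note also that, by Step 4,

$$B_k-B^*=E_k+Q(x_{j(k)})-Q(x^*), \tag{19}$$

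where $j(k)-1$ is the last index in $U$ before $k$, and $j(k)=0$ if there is none.

We show by induction that $\omega_k\le\rho$ for all $k$, provided $\varepsilon\le1$ is small. This is clear for $k=0$. Suppose it holds up to index $k$. Then (10) and (16) give $\|e_i\|=O(\varepsilon r^{i/2})$ for $i\le k+1$, and so $\sum_{i\le k+1}\gamma_i^p=O(\varepsilon)$. Summing (14), which is trivial outside $U$, gives $\|E_{k+1}\|_W^2=O(\varepsilon)$. By (19), it follows that $\omega_{k+1}=O(\sqrt\varepsilon)$. The constant is independent of $k$, so one choice of $\varepsilon$ closes the induction. This proves the first assertion.

For the second, (18) shows that it suffices to prove $(B_k-B^*)s_k=o(\|e_{k-1}\|)$. For $k\notin U$, this follows from

$$\|s_k\|\le\|q_k\|/\eta_k=O(\|e_{k-1}\|^2/\eta_k)=o(\|e_{k-1}\|),$$

because $\|e_k\|$ decays geometrically and $1/\eta_k$ grows polynomially. If $U$ is finite, we are done. Otherwise $j(k)\to\infty$, and (17) and (19) give $(B_k-B^*)s_k=o(\|d_k\|)=o(\|e_{k-1}\|)$ for $k\in U$. ∎

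**Remark:** The deterioration hypothesis of [13] is

$$\|E_{k+1}\|_W\le(1+d_1\tilde\gamma_k)\|E_k\|_W+d_2\tilde\gamma_k,$$

where $d_1,d_2$ are constants and $\tilde\gamma_k=O(\|e_k\|+\|e_{k+1}\|+\eta_k)$ for $\eta$ in any bounded range. For small $\omega_k$, (10) gives $\tilde\gamma_k=O(\gamma_k)$, and squaring yields (14) with $p=1$. The limit condition [13, (20)] implies (17). Hence, under (15), Theorem 2 gives Theorem 5 of [13]. Theorem 3 of [13] assumes the deterioration bound and $B_k=A_k+Q(x_k)$ at every iteration. The same proof covers it, with $j(k)=k$.

It remains to verify (14) and (17) for the three formulas. The next lemma does both.

**Lemma 3.** *Assume (H1)–(H3). Let $W=I$ for PSB, and $W=B^*$ for DFP and BFGS. There are $\alpha,\beta>0$ such that, if (6) holds and $\omega$ is sufficiently small, then the update (7)–(8) is well defined and*

$$\|\bar E\|_W^2+\alpha\frac{\|Es\|^2}{\|s\|^2}\le\|E\|_W^2+\beta\gamma^2. \tag{20}$$

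*Proof.* Put $\theta=\|Es\|/\|s\|+\gamma$, so that $\theta\le\omega$. By (10), $Q(\bar x)-Q(x^*)=O(\gamma)$. Together with (12), this shows that both $y^s$ and $B^ss$ equal $B^*s+O(\theta\|s\|)$. For small $\omega$, both therefore have a positive inner product with $s$. The BFGS scale is then defined, and it is a positive multiple of a convex combination of these two vectors. After rescaling $v$, we have in all three cases

$$v=Ws+O(\theta\|s\|). \tag{21}$$

Nothing else about (8) will be used.

Replace $s,y,v$ by $W^{1/2}s,\ W^{-1/2}y,\ W^{-1/2}v$, and replace each $M\in\{A,\bar A,A^*\}$ by $W^{-1/2}MW^{-1/2}$. This preserves (7), turns $\|\cdot\|_W$ into $\|\cdot\|_F$, and changes Euclidean norms only by bounded factors. We may thus assume $W=I$. Dividing $s,y,v$ by $\|s\|$, we may also assume $\|s\|=1$. Then $v^Ts=1+O(\theta)\ge\frac12$ for small $\omega$, so (7) is defined.

Let $P=I-ss^T$. Every symmetric $M$ satisfies

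$$\|Ms\|^2\le\|M\|_F^2-\|PMP\|_F^2\le2\|Ms\|^2. \tag{22}$$

Indeed, in an orthonormal basis beginning with $s$, the middle expression is the sum of squares of the entries lying in the first row or the first column.

By (12), the vector $y-As=(y-A^*s)-Es$ is $O(\theta)$. By (21), so is $Pv$. Each term of $P(\bar A-A)P$ contains at least two factors from these vectors. With the secant equation, this gives

$$P\bar EP=PEP+O(\theta^2),\qquad\bar Es=y-A^*s=O(\gamma).$$

Apply (22) first to $\bar E$ and then to $E$. Since $\|PEP\|_F$ and $\theta$ are $O(\omega)$,

$$\begin{aligned}\|\bar E\|_F^2&\le\|PEP\|_F^2+O(\omega\theta^2+\gamma^2)\\&\le\|E\|_F^2-\|Es\|^2+O(\omega\|Es\|^2+\gamma^2).\end{aligned}$$

For small $\omega$, the term $O(\omega\|Es\|^2)$ is at most $\frac12\|Es\|^2$. Returning to the original coordinates gives (20). ∎

**Corollary 4.** *Assume (H1)–(H3), and let Algorithm 1 use the structured PSB, DFP or BFGS formula. For each $r\in(0,1)$ there is an $\varepsilon>0$ such that, if*

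$$\|x_0-x^*\|\le\varepsilon,\qquad\|A_0-A^*\|\le\varepsilon,\qquad\sum_{k\ge0}\eta_k^2\le\varepsilon,$$

*then the iteration is well defined, (16) holds, and $x_k\to x^*$ two-step Q-superlinearly.*

*Proof.* Lemma 3 gives (14) with $p=2$, so the first part of Theorem 2 applies and (20) holds at every $k\in U$. Summing it, we obtain

$$\alpha\sum_{k\in U}\frac{\|E_ks_k\|^2}{\|s_k\|^2}\le\|E_0\|_W^2+\beta\sum_{k\ge0}\gamma_k^2<\infty.$$

Since $\|s_k\|\le\|d_k\|$, either $U$ is finite or (17) holds. The second part of Theorem 2 completes the proof. ∎

**Remarks:**

1. We have $\sum_k\eta_k^2\le2\eta^2/(k_0+1)$, so it is enough that $\eta^2/(k_0+1)$ be small.
2. DFP and BFGS share the same $W$, and the left side of (20) is convex in $\bar E$. Corollary 4 therefore also holds for convex combinations of these two updates, with weights that may vary with $k$; compare [3].
3. Inequality (20) implies $\|\bar E\|_W\le\|E\|_W+\sqrt\beta\,\gamma$. The intermediate deterioration bounds in [13] are stated without requiring $A$ to be near $A^*$. We prove ours only for small $\omega$, which is all the convergence theorem uses.

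## 5. An Example

We show that the condition on the thresholds cannot be dropped. Fix any $\eta$ and $k_0$, for instance $\eta=1$ and $k_0=0$, and choose $a>\max(2,1/\eta_0)$. For $x=(\xi,\zeta)^T$, take $\mu=1$, the residual

$$F(x)=(\xi,\ 1+a\xi\zeta)^T,$$

and the single constraint $\zeta=0$. Then (H1)–(H3) hold with $x^*=0$ and $Z=(1,0)^T$, and

$$Q(x)=1+a^2\zeta^2,\qquad Z^T\nabla f(x)=Q(x)\xi+a\zeta,\qquad B^*=1,\qquad A^*=0.$$

Start from the exact matrix $A_0=0$ and a point $x_0=(\xi_0,\zeta_0)^T$ with small $\zeta_0>0$. Then $B_0=1+a^2\zeta_0^2$ and

$$x_1=(-a\zeta_0/B_0,\ 0)^T,\qquad s_0=-\xi_0-a\zeta_0/B_0,\qquad|q_0|=\zeta_0,\qquad y_0=-a\zeta_0.$$

The projected matrices are scalars, so any secant update gives $A_1=y_0/s_0$ and $B_1=1-a\zeta_0/s_0$.

First let $\xi_0=0$. Since $a\eta_0>1$, the test (6) is passed for small $\zeta_0$. We get $B_1=1+B_0$ and $x_2=(1-1/B_1)x_1$, so

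$$\frac{\|e_2\|}{\|e_0\|}=\frac a{1+B_0}\longrightarrow\frac a2>1\qquad\text{as }\zeta_0\to0.$$

The next iteration has $A_2=0$ and gives $x_3=0$. Thus the iterates stay near $x^*$, and each of the three steps decreases $\psi$. The deterioration hypothesis also holds, because $|E_{k+1}|=|y_k-A^*s_k|/|s_k|\le a\eta_k$ at each update. Nevertheless (16), which is conclusion (19) of Theorem 3 in [13], fails for every $r<1$, however small $\zeta_0$ is.

Now let $\xi_0=-a\zeta_0(1+1/B_0)$. Then $s_0=a\zeta_0$, and (6) is again passed. PSB gives $B_1=0$ while $Z^T\nabla f(x_1)\neq0$, so Step 1 has no solution. For DFP and BFGS we have $y^s=0$ and $v=0$, so the update is undefined. The local iteration can therefore break down from starting points arbitrarily close to $x^*$, even with $A_0=A^*$.

## 6. Conclusions

Under (H1)–(H3), with a good starting point and matrix and small update thresholds, we proved the general convergence conditions of [13] and the two-step superlinear rate of the local iteration for the structured PSB, DFP and BFGS formulas. The individual formulas enter only through the estimate (21) on their scale vectors. The resulting inequality (20) replaces the three deterioration theorems of [13], the least-change theory behind two of them, and the separate verifications of the Dennis–Moré condition.

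## References

[1] An, N. T., 2026. Secant acceleration of DC iterations. arXiv:2612.00895.

[2] Bidabadi, N. and Mahdavi-Amiri, N., 2013. A two-step superlinearly convergent projected structured BFGS method for constrained nonlinear least squares. *Optimization*, **62, 6** 797–815.

[3] Bidabadi, N. and Mahdavi-Amiri, N., 2014. Superlinearly convergent exact penalty methods with projected structured secant updates for constrained nonlinear least squares. *J. Optim. Theory Appl.*, doi:10.1007/s10957-013-0438-x.

[4] Broyden, C. G., Dennis, J. E., and Moré, J. J., 1973. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.*, **12** 223–245.

[5] Byrd, R. H. and Nocedal, J., 1989. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, **26, 3** 727–739.

[6] Coleman, T. F. and Conn, A. R., 1982. Nonlinear programming via an exact penalty function: Asymptotic analysis. *Math. Program.*, **24** 123–136.

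[7] Dennis, J. E., Martínez, H. J., and Tapia, R. A., 1989. Convergence theory for the structured BFGS secant method with an application to nonlinear least squares. *J. Optim. Theory Appl.*, **61** 161–178.

[8] Dennis, J. E. and Moré, J. J., 1974. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, **28, 126** 549–560.

[9] Dennis, J. E. and Walker, H. F., 1981. Convergence theorems for least-change secant update methods. *SIAM J. Numer. Anal.*, **18, 6** 949–987.

[10] Jin, Q. and Mokhtari, A., 2020. Non-asymptotic superlinear convergence of standard quasi-Newton methods. arXiv:2003.13607.

[11] Mahdavi-Amiri, N. and Ansari, M. R. Superlinearly convergent exact penalty projected structured Hessian updating schemes for constrained nonlinear least squares: asymptotic analysis. *Bull. Iranian Math. Soc.*

[12] Mahdavi-Amiri, N. and Bartels, R. H., 1989. Constrained nonlinear least squares: An exact penalty approach with projected structured quasi-Newton updates. *ACM Trans. Math. Software*, **15, 3** 220–242.

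[13] Mahdavi-Amiri, N. and Bidabadi, N. Super linear projected structured exact penalty secant methods for constrained nonlinear least squares. Faculty of Mathematical Sciences, Sharif University of Technology.

[14] Nocedal, J. and Overton, M. L., 1985. Projected Hessian updating algorithms for nonlinearly constrained optimization. *SIAM J. Numer. Anal.*, **22, 5** 821–850.

[15] Rodomanov, A. and Nesterov, Y., 2021. New results on superlinear convergence of classical quasi-Newton methods. *J. Optim. Theory Appl.*, **188** 744–769.
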